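\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=cyan,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Kom}{\mathscr{K}_{\Omega}}
\newcommand{\Keff}{\mathscr{K}_{\rm eff}}
\newcommand{\Kun}{\mathscr{K}_{\rm un}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{\bf Sharp bounds for the best structured condition number of multiple right-hand side linear systems with quasiseparable coefficient matrix of arbitrary order}
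\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract.}
We study real linear systems with $m$ right-hand sides and a nonsingular $n\times n$ coefficient matrix of quasiseparable order at most $r$. All entries of the generators undergo small relative perturbations, independently of the right-hand sides, and the error is measured in the max norm. For order one, the resulting condition number is known to exceed the effective and the unstructured condition numbers by a factor of at most $n$. For higher orders it depends on the generators. We show that, for the best minimal generators, the worst-case factor in both comparisons is $\Theta(n\sqrt{\min\{m,r\}})$, with absolute constants, for all $n\ge 8$, $m\ge1$ and $1\le r\le n$. For the effective condition number, the lower bound holds against generators of every size. Thus the bounds for order one extend to all orders, up to a constant, when there is one right-hand side and the generators may depend on it. They do not extend when there are many right-hand sides.}
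\end{quote}

\section{Introduction}

A condition number measures sensitivity with respect to the data in which a problem is given \cite{Higham}. When a structured matrix is stored through parameters, the same problem has one condition number for each choice of the parameters. The infimum of these numbers shows how much accuracy the storage format itself may cost.

This paper studies that infimum for the multiple right-hand side linear system
\begin{equation}\label{eq:sys}
AX=B,\qquad A\in\R^{n\times n}\ \text{nonsingular},\quad B\in\R^{n\times m}\setminus\{0\},
\end{equation}
where $A$ is \emph{quasiseparable of order at most $r$}. This means that every submatrix lying strictly below or strictly above the diagonal has rank at most $r$. Such a matrix is described by $O(n)$ vectors and matrices of size at most $r$, called \emph{generators} \cite{DV,EG}.

Componentwise condition numbers with respect to the generators were developed by Dopico and Pom\'es for eigenvalues \cite{DP1} and for linear systems \cite{DP2} with $\{1;1\}$-quasiseparable matrices, that is, for order one. Meng, Diao and Yu \cite{MDY} extended the latter theory to \eqref{eq:sys}. They compared the structured condition number $\Kom$ of a representation $\Omega$ with the unstructured condition number $\Kun$ and with an \emph{effective} condition number $\Keff$, whose formula does not involve the generators. For representations of order one they proved that $\Kom$ is independent of $\Omega$ and that
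\begin{equation}\label{eq:known}
\Keff\le \Kom\le (n-1)\,\Keff,\qquad \Kom\le n\,\Kun ;
\end{equation}
see \cite[Propositions 4.1 and 5.1, Theorem 5.2]{MDY}. The number $m$ does not appear in \eqref{eq:known}. Later work on the Moore--Penrose inverse and least squares problems \cite{AK} also treats quasiseparable matrices of order one. Some results on eigenvalue condition numbers for higher orders were presented in \cite{Dtalk}; see also the thesis \cite{Pomes}. We know of no earlier analysis of the best representation for \eqref{eq:sys} beyond order one.

From order two on, $\Kom$ can be arbitrarily large for a fixed system, even among minimal representations (Example \ref{ex:two}). The question is therefore whether \eqref{eq:known} survives for \emph{some} representation. We prove that
\begin{equation}\label{eq:main}
\sup_{A,B}\ \inf_{\Omega}\ \frac{\Kom}{\Keff}=\Theta\Big(n\sqrt{\min\{m,r\}}\Big)
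\qquad (n\ge 8,\ m\ge 1,\ 1\le r\le n),
\end{equation}
with absolute constants. The upper bound is achieved by a minimal representation. The lower bound comes from a system with $\Keff\le5$ and holds for all its quasiseparable representations, however large their generators are. Formula \eqref{eq:main} remains true with $\Kun$ in place of $\Keff$ if the infimum is taken over minimal representations. In that comparison, allowing generators of size polynomial in $r$ gains at most a power of $\log r$ in the worst case, once $n$ and $m$ are large enough.

The proofs use several ideas from elsewhere. Choosing coordinates in which two quadratic forms are diagonal is the principle of balanced realizations \cite{MR,Moore,SSV}. The use of John's theorem to rescale a low-rank factorization is standard; see \cite{LMSS} and \cite[Lemma 4]{Rothvoss}. Applied at every index, these ideas lead to dense transition matrices, for which our estimate would lose a second square root. We avoid this loss by using John's ellipsoid only occasionally and propagating it in between by Kalman's covariance recursion \cite{Kalman}. The obstruction in the lower bound is of the kind that produces $r$-dimensional normed spaces with unconditional constants of order $\sqrt r$ \cite{FKP,FJ}. We derive it from Kashin's theorem and place it inside a linear system in such a way that no generators can avoid it, while $\Keff$ does not detect it.

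Section \ref{sec:pre} recalls quasiseparable representations and the classical results that we need. Section \ref{sec:cond} gives the condition numbers for arbitrary order. The upper bound is proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:con} discusses the scope of the results and some open questions.

{\bf Notations.} Absolute values and the relation $\le$ are taken entrywise. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. Submatrices are written as $M(i_1:i_2,j_1:j_2)$. We use $\|M\|_{\max}=\max_{i,j}|M_{ij}|$, the spectral norm $\|M\|_2$, the Frobenius norm $\|M\|_F$, and the nuclear norm $\|M\|_*$, which is the sum of the singular values. The mean of the entries of $M$ is $\avg M$, and $M^\dagger$ is the Moore--Penrose inverse. We write $A=A_L+A_D+A_U$ for the splitting into strictly lower triangular, diagonal and strictly upper triangular parts. The matrix $J$ reverses the order of the $n$ coordinates. Logarithms are natural.

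\section{Preliminaries}\label{sec:pre}

We first define generators for one triangular part. Empty matrices are allowed, so that the first and last indices need no separate treatment.

\begin{definition}\label{def:rep}
Let $L\in\R^{n\times n}$ be strictly lower triangular, and let $r_0,\dots,r_n$ be nonnegative integers with $r_0=r_n=0$. Matrices
\[
p_k\in\R^{1\times r_{k-1}},\qquad a_k\in\R^{r_k\times r_{k-1}},\qquad q_k\in\R^{r_k\times 1},\qquad k=1,\dots,n,
\]
are \emph{generators} of $L$ if $L_{ij}=p_ia_{i-1}\cdots a_{j+1}q_j$ for all $i>j$. Their \emph{order} is $\max_k r_k$. They are \emph{minimal} if $r_k=\rank L(k+1:n,1:k)$ for every $k$.

A \emph{quasiseparable representation} $\Omega$ of $A$ consists of the diagonal entries of $A$, generators of $A_L$, and generators of $JA_UJ$. Its order is the larger of the two orders, and it is minimal if both sets of generators are minimal.
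\end{definition}

The generators of $JA_UJ$ are the usual upper generators $g_k,b_k,h_k$, numbered backwards. Minimal generators always exist \cite{DV,EG}. Invertible matrices $W_k\in\R^{r_k\times r_k}$ give new generators of the same sizes through
\begin{equation}\label{eq:change}
p_k\mapsto p_kW_{k-1}^{-1},\qquad a_k\mapsto W_ka_kW_{k-1}^{-1},\qquad q_k\mapsto W_kq_k .
\end{equation}

Let $\mathcal O_k$ be the matrix with rows $p_ia_{i-1}\cdots a_{k+1}$ for $i>k$, and let $\mathcal R_k$ be the matrix with columns $a_k\cdots a_{j+1}q_j$ for $j\le k$. Then
\begin{equation}\label{eq:hankel}
\mathcal O_k\mathcal R_k=L(k+1:n,1:k),\qquad
\mathcal O_{k-1}=\begin{bmatrix}p_k\\ \mathcal O_ka_k\end{bmatrix},\qquad
\mathcal R_k=\begin{bmatrix}a_k\mathcal R_{k-1}&q_k\end{bmatrix}.
\end{equation}
For $x,y\in\R^n$ we define the column $s_k=s_k(x)=\mathcal R_k\,x(1:k)$ and the row $t_k=t_k(y)=y(k+1:n)^\top\mathcal O_k$. By \eqref{eq:hankel},
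\begin{equation}\label{eq:rec}
s_k=a_ks_{k-1}+q_kx_k,\quad t_{k-1}=t_ka_k+y_kp_k,\quad (Lx)_k=p_ks_{k-1},\quad (y^\top L)_k=t_kq_k .
\end{equation}
The upper bound uses two consequences of minimality.

\begin{lemma}\label{lem:min}
For minimal generators, $\dim\ker a_k\le1$. Moreover, if $q_k\ne0$, then the $k$th column of $L$ is nonzero.
\end{lemma}

\begin{proof}
Since $\mathcal O_k\mathcal R_k$ has rank $r_k$, every $\mathcal O_k$ is injective. By the formula for $\mathcal O_{k-1}$, the functional $p_k$ is injective on $\ker a_k$. The second claim follows from $L(k+1:n,k)=\mathcal O_kq_k$.
\end{proof}

The next lemma collects the results from convex geometry and probability that we use without proof.

\begin{lemma}\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[\rm(1)] {\rm(John \cite{John}.)} Every origin-symmetric convex body $\mathcal C\subset\R^d$ contains an ellipsoid $\mathcal E$ centered at the origin with $\mathcal C\subset\sqrt d\,\mathcal E$.
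\item[\rm(2)] {\rm(Kashin \cite{Kashin}; see \cite[Chap.~6]{Pisier}.)} There is an absolute constant $\kappa>0$ such that every $\R^N$ has a subspace of dimension $\lceil N/2\rceil$ on which $\|v\|_1\ge\kappa\sqrt N\,\|v\|_2$.
\item[\rm(3)] {\rm(Vaaler \cite{Vaaler}.)} The intersection of a cube $[-1,1]^D$ with a $d$-dimensional linear subspace has $d$-dimensional volume at least $2^d$.
\item[\rm(4)] {\rm(Urysohn; see \cite[Chap.~1]{Pisier}.)} If $\mathcal C\subset\R^d$ is a convex body, $\mathcal B_d$ is the Euclidean unit ball and $g$ is a standard Gaussian vector, then
\[
\Ex\max_{z\in\mathcal C}g^\top z\ \ge\ \big(\vol\mathcal C/\vol\mathcal B_d\big)^{1/d}\ \Ex\|g\|_2 .
\]
\item[\rm(5)] {\rm(See \cite[Theorem II.13]{DS}.)} Let $\Xi\in\R^{k\times d}$, $k\ge d$, have independent standard Gaussian entries. Then $\Ex\|\Xi\|_2\le\sqrt k+\sqrt d$. For $\tau>0$, each of the events $\|\Xi\|_2>\sqrt k+\sqrt d+\tau$ and $\sigma_{\min}(\Xi)<\sqrt k-\sqrt d-\tau$ has probability at most $e^{-\tau^2/2}$.
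\end{enumerate}
\end{lemma}

\section{Condition numbers for quasiseparable coefficient matrices of arbitrary order}\label{sec:cond}

As in \cite{MDY}, the right-hand sides have a \emph{sparse representation} $B=\sum_l\omega_lS_l$. Here the $S_l$ are fixed pattern matrices, and the parameters $\omega_l$ are perturbed independently of $\Omega$. Their contribution to each condition number is
\[
\beta=\sum_l|A^{-1}S_l|\,|\omega_l| .
\]
Our upper bounds hold for every sparse representation. In all examples and lower bounds the parameters are the nonzero entries of $B$, so that $\beta=|A^{-1}||B|$.

\begin{definition}\label{def:cond}
The structured condition number of \eqref{eq:sys} for a representation $\Omega$ is
\begin{align*}
\Kom=\lim_{\eta\to0}\sup\Big\{\frac{\|\delta X\|_{\max}}{\eta\|X\|_{\max}}:\ &A(\Omega+\delta\Omega)(X+\delta X)=B(\omega+\delta\omega),\\[-4pt]
&|\delta\Omega|\le\eta|\Omega|,\ |\delta\omega|\le\eta|\omega|\Big\}.
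\end{align*}
The unstructured and the effective condition numbers are
\begin{align*}
\Kun&=\frac{1}{\|X\|_{\max}}\Big\|\beta+|A^{-1}||A||X|\Big\|_{\max},\\
\Keff&=\frac{1}{\|X\|_{\max}}\Big\|\beta+|A^{-1}||A_D||X|+|A^{-1}||A_LX|+|A^{-1}A_L||X|\\
&\hspace{4cm}+|A^{-1}||A_UX|+|A^{-1}A_U||X|\Big\|_{\max}.
\end{align*}
\end{definition}

The last two formulas are those of \cite[Corollary 3.1 and Definition 5.1]{MDY}, and they make sense for every order. To compare the three numbers, we attach to $L$ and its generators the functions
\begin{align}
\chi(y,x)&=\sum_{k=1}^n\Big(|y_k|\,|p_k|\,|s_{k-1}|+|t_k|\,|a_k|\,|s_{k-1}|+|t_k|\,|q_k|\,|x_k|\Big),\label{eq:chi}\\
\psi(y,x)&=|y|^\top|Lx|+|y^\top L|\,|x|=\sum_{k=1}^n\Big(|y_kp_ks_{k-1}|+|t_kq_kx_k|\Big).\label{eq:psi}
\end{align}
For $L=A_L$ we denote them by $\chi_L,\psi_L$. For $L=JA_UJ$ we put $\chi_U(y,x)=\chi(Jy,Jx)$ and $\psi_U(y,x)=\psi(Jy,Jx)$. The following expression comes from the same first-order calculation as in \cite{DP2,MDY}.

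\begin{proposition}\label{prop:formula}
Let $(y^{(i)})^\top$ be the $i$th row of $A^{-1}$ and $x^{(j)}$ the $j$th column of $X$. Then
\begin{equation}\label{eq:formula}
\Kom=\frac1{\|X\|_{\max}}\max_{i,j}\Big(\beta_{ij}+|y^{(i)}|^\top|A_D||x^{(j)}|+\chi_L(y^{(i)},x^{(j)})+\chi_U(y^{(i)},x^{(j)})\Big).
\end{equation}
The same expression with $\psi$ in place of $\chi$ equals $\Keff$. Moreover, $\Keff\le\Kom$ for every $\Omega$, and $\Keff\le2\Kun$.
\end{proposition}

\begin{proof}
To first order, $\delta X_{ij}=(A^{-1}\delta B)_{ij}-(y^{(i)})^\top\delta A\,x^{(j)}$. The differential of $y^\top Lx$ with respect to the generators is
\[
\sum_k\big(y_k\,\delta p_k\,s_{k-1}+t_k\,\delta a_k\,s_{k-1}+t_k\,\delta q_k\,x_k\big).
\]
The signs of the perturbations of the individual parameters can be chosen freely. Maximizing over them for fixed $(i,j)$ gives \eqref{eq:formula}. The expression for $\Keff$ restates its definition. The inequalities follow from $\psi\le\chi$ and $\psi(y,x)\le2|y|^\top|L||x|$.
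\end{proof}

The following example shows that the choice of generators matters as soon as the order is two.

\begin{example}\label{ex:two}
Let $A=\left[\begin{smallmatrix}I_2&0\\ I_2&I_2\end{smallmatrix}\right]$ and $B=(1,0,1,0)^\top$, so that $X=(1,0,0,0)^\top$. For each $\tau\in\R$, minimal generators of $A_L$ are given by $q_1=p_4=1$, $p_2=q_3=0$ and
\[
a_2=\begin{bmatrix}1\\ \tau\end{bmatrix},\qquad q_2=\begin{bmatrix}0\\1\end{bmatrix},\qquad p_3=\begin{bmatrix}1&0\end{bmatrix},\qquad a_3=\begin{bmatrix}-\tau&1\end{bmatrix}.
\]
The upper generators are empty. The four quantities under the maximum in \eqref{eq:formula} are $2$, $0$, $6$ and $4|\tau|$. Hence $\Kom=\max\{6,4|\tau|\}$, whereas $\Keff=5$ and $\Kun=4$.
\end{example}

\section{A well-conditioned minimal representation}\label{sec:upper}

In this section we construct generators for which $\chi$ is controlled by $\psi$. Until Theorem \ref{thm:upper}, we fix the following data:
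\begin{itemize}
\item a strictly lower triangular $L\in\R^{n\times n}$ of order at most $r$, where $r\ge1$, with minimal generators;
\item a finite set $\mathcal Y$ that spans $\R^n$;
\item a subspace $\mathcal V\subset\R^n$ of dimension $\nu\ge1$.
\end{itemize}
We put
\[
\mu=\min\{r,\nu\},\qquad \varphi(x)=\max_{y\in\mathcal Y}\psi(y,x),\qquad \mathcal X=\{x\in\mathcal V:\varphi(x)\le1\}.
\]

\subsection{Ellipsoids along the recursion}

Let $\bar p_k=(\max_{y\in\mathcal Y}|y_k|)\,p_k$. Let $\bar q_k=(\sup_{x\in\mathcal X}|x_k|)\,q_k$ if $q_k\ne0$, and $\bar q_k=0$ otherwise. The supremum is finite when $q_k\neq0$. Indeed, by Lemma \ref{lem:min} some $y\in\mathcal Y$ has $(y^\top L)_k\ne0$, and $|(y^\top L)_kx_k|\le1$ on $\mathcal X$. For all $x\in\mathcal X$ and $y\in\mathcal Y$, these definitions and \eqref{eq:psi} give
\begin{equation}\label{eq:bar}
y_kp_k=\theta\bar p_k,\qquad q_kx_k=\theta'\bar q_k,\qquad |\bar p_ks_{k-1}|\le1,\qquad |t_k\bar q_k|\le1,
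\end{equation}
with some $\theta,\theta'\in[-1,1]$. In particular, by \eqref{eq:rec}, the sets $s_k(\mathcal X)$ are bounded.

\begin{definition}
A positive semidefinite matrix $H\in\R^{r_k\times r_k}$ is a \emph{$\lambda$-certificate at $k$} if
\[
s_k(x)s_k(x)^\top\preceq\lambda H\quad\text{and}\quad t_k(y)Ht_k(y)^\top\le\lambda\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y .
\]
\end{definition}

We shall use the elementary fact that $ss^\top\preceq\lambda ZZ^\top$ holds if and only if $s=Zv$ for some $v$ with $\|v\|_2^2\le\lambda$.

\begin{lemma}\label{lem:john}
At every $k$ there is a $\sqrt\mu$-certificate of rank at most $\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $t_js_j-t_{j-1}s_{j-1}=t_jq_jx_j-y_jp_js_{j-1}$. Summing over $j\le k$ gives $|t_ks_k|\le\psi(y,x)\le1$ for $x\in\mathcal X$ and $y\in\mathcal Y$.

The closure of $s_k(\mathcal X)$ is a symmetric convex body in its span, whose dimension is at most $\mu$. If the span is zero, take $H=0$. Otherwise write the ellipsoid of Lemma \ref{lem:tools}(1) as $\{Zv:\|v\|_2\le1\}$. The two inclusions give $\|t_kZ\|_2\le1$ and $s_ks_k^\top\preceq\mu ZZ^\top$. Take $H=\sqrt\mu\,ZZ^\top$.
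\end{proof}

The next lemma moves a certificate by one index at an additive cost.

\begin{lemma}\label{lem:update}
Let $H_{k-1}$ be a $\lambda$-certificate at $k-1$, and define
\begin{equation}\label{eq:kalman}
F_{k-1}=H_{k-1}-\frac{H_{k-1}\bar p_k^\top\bar p_kH_{k-1}}{1+\bar p_kH_{k-1}\bar p_k^\top},\qquad
E_k=a_kF_{k-1}a_k^\top+\bar q_k\bar q_k^\top .
\end{equation}
Then $F_{k-1}$ is positive semidefinite, has the same rank as $H_{k-1}$, and satisfies
\[
\bar p_kF_{k-1}\bar p_k^\top\le1,\qquad s_{k-1}s_{k-1}^\top\preceq(\lambda+1)F_{k-1}\quad(x\in\mathcal X).
\]
Furthermore, $E_k$ is a $(\lambda+2)$-certificate at $k$, and $|\rank E_k-\rank F_{k-1}|\le1$.
\end{lemma}

\begin{proof}
Write $H_{k-1}=ZZ^\top$, $u=\bar p_kZ$ and $M=I+u^\top u$. By the Sherman--Morrison formula, $F_{k-1}=\tilde Z\tilde Z^\top$ with $\tilde Z=ZM^{-1/2}$. This gives the semidefiniteness and the rank of $F_{k-1}$, as well as $\bar p_kF_{k-1}\bar p_k^\top=uM^{-1}u^\top\le1$.

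Let $x\in\mathcal X$, and write $s_{k-1}=Zv$ with $\|v\|_2^2\le\lambda$. Then $s_{k-1}=\tilde Z\tilde v$ for $\tilde v=M^{1/2}v$, and \eqref{eq:bar} gives
\[
\|\tilde v\|_2^2=\|v\|_2^2+(\bar p_ks_{k-1})^2\le\lambda+1,\qquad
s_k=\begin{bmatrix}a_k\tilde Z&\bar q_k\end{bmatrix}\begin{bmatrix}\tilde v\\ \theta'\end{bmatrix}.
\]
Hence $s_{k-1}s_{k-1}^\top\preceq(\lambda+1)F_{k-1}$ and $s_ks_k^\top\preceq(\lambda+2)E_k$.

For $y\in\mathcal Y$ we have $t_ka_k=t_{k-1}-\theta\bar p_k$, and so
\[
t_ka_k\tilde Z=\begin{bmatrix}t_{k-1}Z&-\theta\end{bmatrix}\left(\begin{bmatrix}I\\ u\end{bmatrix}M^{-1/2}\right).
\]
The matrix in parentheses has orthonormal columns. Therefore
\[
t_kE_kt_k^\top=\|t_ka_k\tilde Z\|_2^2+(t_k\bar q_k)^2\le\lambda+2 .
\]
Finally, $\rank E_k\le\rank F_{k-1}+1$ by \eqref{eq:kalman}, and $\rank E_k\ge\rank(a_k\tilde Z)\ge\rank F_{k-1}-1$ by Lemma \ref{lem:min}.
\end{proof}

Now let $\ell=\lfloor\sqrt\mu\rfloor$. We define $H_0,H_1,\dots$ in succession. If $\ell$ divides $k$, then $H_k$ is taken from Lemma \ref{lem:john}. Otherwise $H_k=E_k$. In both cases $F_k$ and $E_{k+1}$ are given by \eqref{eq:kalman}. Each $H_k$ is at most $\ell-1$ updates away from a use of Lemma \ref{lem:john}. Hence, with $\lambda=3\sqrt\mu\ge\sqrt\mu+2\ell$, we have
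\begin{equation}\label{eq:levels}
s_{k-1}s_{k-1}^\top\preceq\lambda F_{k-1},\qquad t_kE_kt_k^\top\le\lambda,\qquad \bar p_kF_{k-1}\bar p_k^\top\le1
\end{equation}
for all $x\in\mathcal X$, $y\in\mathcal Y$ and $1\le k\le n$. Since $\mu\le\ell^2+2\ell$, we also have
\begin{equation}\label{eq:rank}
\rank F_{k-1}\le\mu+\ell-1\le3\ell^2 .
\end{equation}

\subsection{The choice of coordinates}

Under \eqref{eq:change}, the vectors $s_k$ and $t_k$ become $W_ks_k$ and $t_kW_k^{-1}$. We transform $E_k,F_k,H_k$ by $M\mapsto W_kMW_k^\top$. Then \eqref{eq:bar}--\eqref{eq:rank} are preserved. In any coordinates put
\[
C_k=(E_k^{1/2})^\dagger a_kF_{k-1}^{1/2},\qquad w_k=(E_k^{1/2})^\dagger\bar q_k .
\]
By \eqref{eq:kalman}, the range of $E_k$ contains $\bar q_k$ and the range of $a_kF_{k-1}^{1/2}$. Thus
\begin{equation}\label{eq:C}
a_kF_{k-1}^{1/2}=E_k^{1/2}C_k,\qquad \bar q_k=E_k^{1/2}w_k,\qquad C_kC_k^\top+w_kw_k^\top=E_kE_k^\dagger .
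\end{equation}
In particular $\|C_k\|_2\le1$ and $\|w_k\|_2\le1$. Componentwise perturbations are governed by the norm of $|C_k|$, which can be much larger. The following lemma keeps it bounded on average.

\begin{lemma}\label{lem:coord}
The matrices $W_k$ can be chosen so that, for $1\le k\le n-1$, both $E_k$ and $F_k$ are diagonal and
\[
\big\||C_k|\big\|_2\le\begin{cases}\sqrt3\,\ell&\text{if $\ell$ divides $k$},\\ 1+\sqrt6&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
We choose $W_1,\dots,W_{n-1}$ in this order. The choice of $W_k$ does not affect $E_j$, $F_j$ or $C_j$ for $j<k$, and $F_{k-1}$ is already diagonal when it is made.

Suppose that $\ell$ divides $k$. First bring $E_k+F_k$ to the form $\diag(I,0)$. Both matrices then vanish outside the leading block, and an orthogonal transformation that diagonalizes the leading block of $E_k$ also diagonalizes that of $F_k$. Since $C_k$ is a contraction, \eqref{eq:rank} gives
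\[
\big\||C_k|\big\|_2\le\|C_k\|_F\le(\rank F_{k-1})^{1/2}\le\sqrt3\,\ell .
\]

Suppose that $\ell$ does not divide $k$, so that $H_k=E_k$. Let $\rho=\rank E_k$ and $\rho'=\rank F_{k-1}$. If $\rho=0$, then $E_k$, $F_k$ and $C_k$ vanish. Otherwise bring $E_k$ to the form $\diag(I_\rho,0)$. Then transform the first $\rho$ coordinates orthogonally so that the entries $2,\dots,\rho$ of $\bar p_{k+1}$ vanish. By \eqref{eq:kalman}, $F_k$ now differs from $E_k$ at most in the $(1,1)$ entry, so both are diagonal. They are unchanged by any further orthogonal transformation of the coordinates $2,\dots,\rho$.

The matrix $C_k$ is supported on its first $\rho$ rows and on the $\rho'$ columns in which $F_{k-1}$ has a nonzero diagonal entry. Since $\rho-1\le\rho'\le\rho+1$, this submatrix and the first $\rho$ entries of $w_k$ can be partitioned as
\[
\begin{bmatrix}c'&c''\\ C'&C''\end{bmatrix},\qquad \begin{bmatrix}*\\ w'\end{bmatrix},
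\]
where $[\,c'\ \ c''\,]$ is one row, $C'$ is square of size $\rho-1$, and $C''$ has at most two columns. By the polar decomposition, the remaining orthogonal transformation can be chosen to make $C'$ symmetric positive semidefinite. Its eigenvalues $\sigma_i$ lie in $[0,1]$. From \eqref{eq:C} we get $(C')^2+C''C''^\top+w'w'^\top=I$. Every row and column of $C_k$ has norm at most one, so
\[
\|C'-I\|_F^2=\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=\|C''\|_F^2+\|w'\|_2^2\le3 .
\]
Let $\Pi$ have the identity in the position of $C'$ and zeros elsewhere. Then $\|C_k-\Pi\|_F^2\le3+2+1$. Since $|C_k|\le\Pi+|C_k-\Pi|$, it follows that $\||C_k|\|_2\le1+\sqrt6$.
\end{proof}

\begin{proposition}\label{prop:tri}
The matrix $L$ has minimal generators for which
\[
\chi(y,x)\le19.5\,n\sqrt\mu\ \varphi(x)\qquad\text{for all }y\in\mathcal Y,\ x\in\mathcal V .
\]
\end{proposition}

\begin{proof}
Use the coordinates of Lemma \ref{lem:coord}; the matrices $F_0$, $E_n$ and $C_n$ are empty. Let $x\in\mathcal X$ and $y\in\mathcal Y$. By \eqref{eq:levels}, $s_{k-1}=F_{k-1}^{1/2}v$ with $\|v\|_2\le\sqrt\lambda$, and $\|t_kE_k^{1/2}\|_2\le\sqrt\lambda$. Nonnegative diagonal factors can be moved in and out of absolute values. Hence \eqref{eq:bar}, \eqref{eq:levels} and \eqref{eq:C} yield
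\begin{align*}
|y_k||p_k||s_{k-1}|&\le|\bar p_kF_{k-1}^{1/2}|\,|v|\le\sqrt\lambda,\\
|t_k||q_k||x_k|&\le|t_kE_k^{1/2}|\,|w_k|\le\sqrt\lambda,\\
|t_k||a_k||s_{k-1}|&=|t_kE_k^{1/2}|\,|C_k|\,|v|\le\lambda\,\big\||C_k|\big\|_2 .
\end{align*}
At most $n/\ell$ of the indices $1,\dots,n$ are multiples of $\ell$. Since $\lambda=3\sqrt\mu$ and $\mu\ge1$, we obtain
\[
\chi(y,x)\le2n\sqrt\lambda+\lambda n\big(1+\sqrt6+\sqrt3\big)\le\big(3+3\sqrt6+5\sqrt3\big)n\sqrt\mu\le19.5\,n\sqrt\mu .
\]
The claim for $x\in\mathcal V$ follows by homogeneity. If $\varphi(x)=0$, all multiples of $x$ lie in $\mathcal X$, so $\chi(y,x)=0$.
\end{proof}

Applying this proposition to both triangular parts gives the first main result.

\begin{theorem}\label{thm:upper}
Let $A\in\R^{n\times n}$ be nonsingular and quasiseparable of order at most $r$, where $r\ge1$. Let $\mathcal W\subset\R^n$ be a subspace of dimension $\nu\ge1$. Then $A$ has a minimal representation $\Omega$ such that
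\[
\Keff\le\Kom\le40\,n\sqrt{\min\{r,\nu\}}\ \Keff\le80\,n\sqrt{\min\{r,\nu\}}\ \Kun
\]
for every nonzero $B$ with columns in $\mathcal W$ and every sparse representation of $B$.
\end{theorem}

\begin{proof}
Let $\mathcal Y=\{y^{(1)},\dots,y^{(n)}\}$ and $\mathcal V=A^{-1}\mathcal W$. Apply Proposition \ref{prop:tri} to $(A_L,\mathcal Y,\mathcal V)$ and to $(JA_UJ,J\mathcal Y,J\mathcal V)$. The resulting generators do not depend on $B$.

Given $B$, put $\gamma=\|X\|_{\max}\Keff$. By Proposition \ref{prop:formula}, for all $i$ and $j$ each of the numbers
\[
\beta_{ij}+|y^{(i)}|^\top|A_D||x^{(j)}|,\qquad \psi_L(y^{(i)},x^{(j)}),\qquad \psi_U(y^{(i)},x^{(j)})
\]
is at most $\gamma$. Hence the maximum in \eqref{eq:formula} is at most $(1+39n\sqrt\mu)\gamma\le40n\sqrt\mu\,\gamma$. The other two inequalities are in Proposition \ref{prop:formula}.
\end{proof}

\begin{remark}\label{rem:upper}
With $\mathcal W=\R^n$, one minimal representation serves all right-hand sides, with the factor $40n\sqrt r$. With $\mathcal W$ equal to the range of $B$, the factor is at most $40n\sqrt{\min\{m,r\}}$. For a single right-hand side it is $40n$, whatever the order of $A$.
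\end{remark}

\section{Lower bounds for the relationships between the condition numbers}\label{sec:lower}

We now show that Theorem \ref{thm:upper} is optimal up to its constants. The starting point is a matrix with bounded entries that cannot be factored inside its own row and column spaces without heavy cancellation. Throughout this section, $\kappa$ is the constant in Lemma \ref{lem:tools}(2).

\begin{lemma}\label{lem:hard}
For every $N\ge1$ there is a matrix $\Phi\in\R^{N\times N}$ with $\|\Phi\|_{\max}\le1$ and the following property. Let $\Phi=TZ$ be a factorization of any inner dimension, in which the columns of $T$ lie in the column space of $\Phi$ and the rows of $Z$ lie in the row space of $\Phi$. Then
\[
\avg\big(|T||Z|\big)\ge\frac{\kappa^2}{15}\sqrt N .
\]
\end{lemma}

\begin{proof}
Let $\rho=\lceil N/2\rceil$ and $d=\rho^2$. Let the columns of $U\in\R^{N\times\rho}$ be an orthonormal basis of the subspace in Lemma \ref{lem:tools}(2). The map $M\mapsto UMU^\top$ preserves the Frobenius norm. Therefore
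\[
\mathcal C=\{M\in\R^{\rho\times\rho}:\|UMU^\top\|_{\max}\le1\}
\]
is isometric to a central section of a cube, and $\vol\mathcal C\ge2^d$ by Lemma \ref{lem:tools}(3).

Let $M_0$ maximize the nuclear norm on $\mathcal C$, and let $\Xi$ be a standard Gaussian $\rho\times\rho$ matrix. We have $\vol\mathcal B_d\le(2\pi e/d)^{d/2}$ and $\Ex\|\Xi\|_F\ge d^{-1/2}\sum_{i,j}\Ex|\Xi_{ij}|=\sqrt{2d/\pi}$. By Lemma \ref{lem:tools}(4) and (5), and the duality of the spectral and nuclear norms,
\[
2\sqrt\rho\,\|M_0\|_*\ \ge\ \Ex\max_{M\in\mathcal C}\operatorname{tr}(\Xi^\top M)\ \ge\ 2\sqrt{\frac{d}{2\pi e}}\,\sqrt{\frac{2d}{\pi}}=\frac{2\rho^2}{\pi\sqrt e}.
\]
Hence $\Phi=UM_0U^\top$ satisfies $\|\Phi\|_{\max}\le1$ and $\|\Phi\|_*\ge\rho^{3/2}/(\pi\sqrt e)\ge N^{3/2}/15$.

In a factorization as in the statement, the columns $T_\alpha$ of $T$ and the transposed rows $Z_\alpha$ of $Z$ lie in the range of $U$. Consequently
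\[
N^2\avg\big(|T||Z|\big)=\sum_\alpha\|T_\alpha\|_1\|Z_\alpha\|_1\ge\kappa^2N\sum_\alpha\|T_\alpha\|_2\|Z_\alpha\|_2\ge\kappa^2N\|\Phi\|_* ,
\]
which proves the lemma.
\end{proof}

\subsection{Comparison with the effective condition number}

In the next construction, $\Phi$ appears as a block of $X$ and as a block of $A^{-1}$, while the block of $A$ that links them is $\Phi^\dagger$. This forces every representation to factor $\Phi=\Phi\Phi^\dagger\Phi$ as in Lemma \ref{lem:hard}. Two projectors are added to $A$ in order to keep $\Keff$ bounded.

\begin{theorem}\label{thm:eff}
Let $n\ge8$, $m\ge1$ and $1\le r\le n$. There is a system \eqref{eq:sys}, with $A$ of quasiseparable order at most $r$, such that $\Keff\le5$ and
\[
\Kom\ge\frac{\kappa^2}{120}\,n\sqrt{\min\{m,r\}}
\]
for every quasiseparable representation $\Omega$ of $A$, of any order.
\end{theorem}

\begin{proof}
Let $N=\min\{m,r,\lfloor n/8\rfloor\}$. Since $\lfloor n/8\rfloor\ge n/16\ge r/16$, we have
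\begin{equation}\label{eq:N}
n-4N\ge n/2,\qquad N\ge\min\{m,r\}/16 .
\end{equation}
Repeating a column of $B$ changes none of the condition numbers, so it suffices to use $N$ right-hand sides. Take $\Phi$ from Lemma \ref{lem:hard}, and let $P=\Phi\Phi^\dagger$, $Q=\Phi^\dagger\Phi$ and $\varepsilon>0$. With block sizes $N,N,n-4N,N,N$, define
\[
A=\begin{bmatrix}
I&0&0&0&0\\
I-P&I&0&0&-\varepsilon^{-1}\Phi\\
0&0&I&0&0\\
0&0&0&I&0\\
\Phi^\dagger&0&0&I-Q&\varepsilon^{-1}I
\end{bmatrix},\qquad
X=\begin{bmatrix}\Phi\\0\\0\\I\\0\end{bmatrix},\qquad
B=\begin{bmatrix}\Phi\\0\\0\\I\\I\end{bmatrix}.
\]
Using $P\Phi=\Phi Q=\Phi$, one checks that $AX=B$ and
\[
A^{-1}=\begin{bmatrix}
I&0&0&0&0\\
-I&I&0&0&\Phi\\
0&0&I&0&0\\
0&0&0&I&0\\
-\varepsilon\Phi^\dagger&0&0&-\varepsilon(I-Q)&\varepsilon I
\end{bmatrix},\qquad
A^{-1}A_L=\begin{bmatrix}
0&0&0&0&0\\
I&0&0&0&0\\
0&0&0&0&0\\
0&0&0&0&0\\
\varepsilon\Phi^\dagger&0&0&\varepsilon(I-Q)&0
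\end{bmatrix}.
\]

\emph{The order.} For $k\le n-2N$, the submatrix $A(k+1:n,1:k)$ is supported on the first block column. For $k>n-2N$ it is supported on the last block row. The matrix $A_U$ is supported on the second block row. So the order of $A$ is at most $N\le r$.

\emph{The effective condition number.} Only the last block column of $A_U$ is nonzero, and the last block of $X$ is zero. Thus both terms of $\Keff$ that contain $A_U$ vanish. The last block of $A_LX$ is $I$, and its other blocks are zero. The matrix inside the norm defining $\Keff$ is therefore
\[
|A^{-1}|\big(|B|+|A_D||X|+|A_LX|\big)+|A^{-1}A_L||X|=
\begin{bmatrix}2|\Phi|\\5|\Phi|\\0\\2I\\ \varepsilon\big(3|\Phi^\dagger||\Phi|+3|I-Q|+2I\big)\end{bmatrix}.
\]
Since $\|X\|_{\max}=1$, we can fix $\varepsilon$ so small that $\Keff\le5$.

\emph{The structured condition number.} Take any generators of $A_L$, and let $2N<k\le n-2N$. Let $T$ have the rows $t_k(y^{(i)})$ for $N<i\le2N$, and let $Z$ have the columns $s_k(x^{(j)})$ for $1\le j\le N$. Denote by $\mathcal O'$ the last $N$ rows of $\mathcal O_k$ and by $\mathcal R'$ the first $N$ columns of $\mathcal R_k$. From the block forms of $A^{-1}$ and $X$, and from \eqref{eq:hankel},
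\[
T=\Phi\,\mathcal O',\qquad Z=\mathcal R'\Phi,\qquad \mathcal O'\mathcal R'=\Phi^\dagger .
\]
Thus $TZ=\Phi$, and Lemma \ref{lem:hard} applies to this factorization.

The $k$th row of $X$ is zero, so $s_k=a_ks_{k-1}$ and
\begin{equation}\label{eq:middle}
|t_k|\,|a_k|\,|s_{k-1}|\ge|t_k|\,|s_k| .
\end{equation}
The mean of the right-hand side over the $N^2$ pairs $(i,j)$ is $\avg(|T||Z|)\ge\kappa^2\sqrt N/15$. We sum over the $n-4N$ values of $k$ and bound the maximum in \eqref{eq:formula} from below by the mean. This gives $\Kom\ge(n-4N)\kappa^2\sqrt N/15$, and \eqref{eq:N} completes the proof.
\end{proof}

\begin{remark}
Every column of $X$ in this example has max norm one. So each right-hand side, taken alone, has $\Keff\le5$ and admits a minimal representation with $\Kom\le200n$ by Theorem \ref{thm:upper}. The factor $\sqrt{\min\{m,r\}}$ is the cost of using one representation for all the columns.
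\end{remark}

\subsection{Comparison with the unstructured condition number}

Here some restriction on the size of the generators is necessary. Indeed, one can store the entries of $L$ themselves, by taking $r_k=k$ and $s_k=x(1:k)$ for $k<n$, and $p_k=L(k,1:k-1)$. Every entry of $A$ is then a single product of at most $n$ parameters, so that $\Kom\le n\Kun$. We first treat minimal representations.

\begin{theorem}\label{thm:un}
Let $n\ge8$, $m\ge1$ and $1\le r\le n$. There is a system \eqref{eq:sys}, with $A$ unit lower triangular of quasiseparable order at most $r$, such that $\Kun\le4$ and
\[
\Kom\ge\frac{\kappa^2}{120}\,n\sqrt{\min\{m,r\}}
\]
for every minimal representation $\Omega$ of $A$.
\end{theorem}

\begin{proof}
Take $N$ and $\Phi$ as in the preceding proof. With block sizes $N,n-2N,N$, let
\begin{equation}\label{eq:corner}
A=\begin{bmatrix}I&0&0\\0&I&0\\ \Phi&0&I\end{bmatrix},\qquad
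X=\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad
B=\begin{bmatrix}I\\0\\ \Phi\end{bmatrix},
\end{equation}
again repeating columns if $m>N$. The order of $A$ is $\rank\Phi$, and $A^{-1}$ is obtained by changing the sign of $\Phi$. The blocks of $|A^{-1}|(|B|+|A||X|)$ are $2I$, $0$ and $4|\Phi|$. Hence $\Kun\le4$.

For $N<k\le n-N$, let $T^{(k)}$ consist of the last $N$ rows of $\mathcal O_k$ and $Z^{(k)}$ of the first $N$ columns of $\mathcal R_k$. The rows of $T^{(k)}$ are the vectors $t_k(y^{(i)})$ with $i>n-N$, and the columns of $Z^{(k)}$ are the vectors $s_k(x^{(j)})$. Inequality \eqref{eq:middle} holds for these $k$. Averaging as before gives, for every representation,
\begin{equation}\label{eq:cornerbound}
\Kom\ge\sum_{k=N+1}^{n-N}\avg\big(|T^{(k)}||Z^{(k)}|\big),\qquad T^{(k)}Z^{(k)}=\Phi .
\end{equation}
For a minimal representation, the inner dimension of this factorization is $r_k=\rank\Phi$. Then $T^{(k)}$ has the same column space as $\Phi$, and $Z^{(k)}$ has the same row space. Lemma \ref{lem:hard} and \eqref{eq:N} give the result.
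\end{proof}

Theorems \ref{thm:upper}, \ref{thm:eff} and \ref{thm:un} together yield \eqref{eq:main} and its counterpart for $\Kun$.

\begin{corollary}\label{cor:main}
Let $n\ge8$, $m\ge1$, $1\le r\le n$, and $f=n\sqrt{\min\{m,r\}}$. With suprema over all systems \eqref{eq:sys} in which $A$ has quasiseparable order at most $r$,
\begin{gather*}
\frac{\kappa^2}{600}\,f\le\sup_{A,B}\ \inf_{\Omega}\frac{\Kom}{\Keff}\le\sup_{A,B}\ \inf_{\Omega\ \rm minimal}\frac{\Kom}{\Keff}\le40f,\\
\frac{\kappa^2}{480}\,f\le\sup_{A,B}\ \inf_{\Omega\ \rm minimal}\frac{\Kom}{\Kun}\le80f .
\end{gather*}
\end{corollary}

The last theorem shows that moderately larger generators do not restore a bound of the form $\Kom\le Cn\Kun$.

\begin{theorem}\label{thm:redundant}
Let $1\le r\le R$ be integers, let $N=100rR$, and suppose that $n\ge4N$ and $m\ge N$. There is a system \eqref{eq:sys}, with $A$ of quasiseparable order at most $r$, such that $\Kun\le4$ and
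\[
\Kom\ge\frac{n\sqrt r}{6000\,(\log N)^{3/2}}
\]
for every representation $\Omega$ of $A$ of order at most $R$.
\end{theorem}

\begin{proof}
Put $\Lambda=\log N>4$. We use the system \eqref{eq:corner} with another matrix $\Phi$. By \eqref{eq:cornerbound} and $n-2N\ge n/2$, it suffices to find $\Phi\in\R^{N\times N}$ with $\rank\Phi\le r$ and $\|\Phi\|_{\max}\le1$ such that
\begin{equation}\label{eq:goal}
\avg\big(|T||Z|\big)\ge\frac{\sqrt r}{2916\,\Lambda^{3/2}}
\end{equation}
whenever $\Phi=TZ$ with inner dimension at most $R$. If $r\le\Lambda^3$, the matrix of ones will do, because $|T||Z|\ge|\Phi|$. Assume from now on that $r>\Lambda^3$.

Let $U,V\in\R^{N\times r}$ be independent standard Gaussian matrices. We claim that the following hold simultaneously with positive probability.
\begin{enumerate}
\item[(a)] Every submatrix formed by $r$ rows of $U$ or of $V$ has spectral norm at most $3\sqrt{r\Lambda}$.
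\item[(b)] Every submatrix obtained by deleting $N/100$ rows of $U$ or of $V$ has smallest singular value at least $\sqrt N/3$.
\item[(c)] $\|UV^\top\|_{\max}\le4\sqrt{r\Lambda}$.
\end{enumerate}
By Lemma \ref{lem:tools}(5) with $\tau=2\sqrt{r\Lambda}$ and a union bound, (a) fails with probability at most $2N^re^{-2r\Lambda}\le0.02$. Since $r\le N/100$, the choice $\tau=\sqrt N/2$ shows that (b) fails with probability at most $2(100e)^{N/100}e^{-N/8}<0.01$. An entry $\zeta$ of $UV^\top$ satisfies $\Ex e^{\theta\zeta}=(1-\theta^2)^{-r/2}\le e^{r\theta^2}$ for $\theta^2\le1/2$. Markov's inequality with $\theta=\pm2\sqrt{\Lambda/r}$ shows that (c) fails with probability at most $2N^2e^{-4\Lambda}<0.01$. This proves the claim.

Fix such $U$ and $V$, and put $\Phi=UV^\top/(4\sqrt{r\Lambda})$. Let $\Phi=TZ=\sum_\alpha T_\alpha Z_\alpha^\top$, with at most $R$ terms. For each $\alpha$, delete the indices of $r$ entries of $T_\alpha$ of largest absolute value. Delete further indices until exactly $rR=N/100$ are gone, and let $\mathcal I$ be the remaining set. Define $\mathcal J$ in the same way from the vectors $Z_\alpha$. Write $U'=U(\mathcal I,:)$ and $V'=V(\mathcal J,:)$.

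By construction, $\|T_\alpha(\mathcal I)\|_\infty\le\|T_\alpha\|_1/r$. So $T_\alpha(\mathcal I)$ is $\|T_\alpha\|_1/r$ times a point of the polytope $\{z:\|z\|_\infty\le1,\ \|z\|_1\le r\}$. The vertices of this polytope have $r$ entries equal to $\pm1$ and all other entries zero. Hence (a) gives the first of the inequalities
\[
\|U'^\top T_\alpha(\mathcal I)\|_2\le3\sqrt\Lambda\,\|T_\alpha\|_1,\qquad
\|V'^\top Z_\alpha(\mathcal J)\|_2\le3\sqrt\Lambda\,\|Z_\alpha\|_1 ,
\]
and the second is proved in the same way. It follows that
\[
\|U'^\top\Phi(\mathcal I,\mathcal J)V'\|_*\le9\Lambda\sum_\alpha\|T_\alpha\|_1\|Z_\alpha\|_1=9\Lambda N^2\avg\big(|T||Z|\big).
\]
On the other hand, the matrix on the left equals $(U'^\top U')(V'^\top V')/(4\sqrt{r\Lambda})$. By (b), each of its $r$ singular values is at least $N^2/(324\sqrt{r\Lambda})$. Comparing the two estimates proves \eqref{eq:goal}.
\end{proof}

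\begin{remark}
Fix $C>0$. Suppose that every system of order at most $r$, for all $n$ and $m$, has a representation of order at most $R$ with $\Kom\le Cn\Kun$. Theorem \ref{thm:redundant} then forces $R\ge\exp(cr^{1/3})$ for all large $r$, where $c>0$ depends only on $C$.
\end{remark}

\section{Concluding remarks}\label{sec:con}

For the best minimal representation of a matrix of order at most $r$, the factors in \eqref{eq:known} must be replaced by a multiple of $n\sqrt{\min\{m,r\}}$, and this is enough. In the comparison with the effective condition number, larger generators cannot improve the worst case beyond a constant. The number of right-hand sides, which plays no role in the bounds for order one, thus enters the bounds for higher orders in the same way as the order itself.

These results concern the perturbation model of \cite{DP2,MDY}, in which every nonzero entry of a generator is perturbed, including entries equal to one. The lower bounds do not cover parametrizations by rotation angles or tangents, and it would be interesting to find the analogue of \eqref{eq:main} for higher-order versions of the Givens-vector representation. Our construction uses $A^{-1}$ and John ellipsoids, and we do not claim that it can be carried out in time linear in $n$. We also do not know the correct power of the logarithm in Theorem \ref{thm:redundant}.

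\end{document}
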